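\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\DP}{DefectedPrice}
\DeclareMathOperator{\DL}{DefectedLoss}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Sharp Bounds for Breaking Algorithmic Collusion\\ under Random-Utility Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AI pricing agents can hold prices high in equilibrium. Collina, Arunachaleswaran and Jagadeesan showed that in a Bertrand market with $N$ sellers, the price falls to $O(\ln N/N)$ once a single seller of at most median profit defects to a no-regret strategy. They left open the case of noisy consumers and heterogeneous goods and costs. We prove a bound for every defector in every random-utility market, and we match it in three families of markets. Let $\varphi(x)=x(1+\ln(1/x))$. With identical goods, defections by sellers $1,\dots,N$ can leave prices of at least $\pi_1,\dots,\pi_N$, respectively, exactly when $\sum_i\varphi^{-1}(\pi_i)\le1$. With logit demand of noise level $\mu$, the highest price that survives a random seller's defection is $(1-o(1))\varphi(\mu+1/N)$, uniformly in $\mu$. With any i.i.d.\ log-concave tastes, we determine this price up to an absolute constant factor. The rate $\ln N/N$ can fail by a polynomial factor: uniform tastes give $(2+o(1))/\sqrt N$, although their competitive price is $1/N$.
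\end{abstract}

\section{Introduction}

Sellers increasingly hand their pricing to AI agents, and simulations show that such agents can settle on prices well above the competitive level \cite{calvano,fish}. Not every seller adopts an agent, however. It is therefore natural to ask how much of the high price remains when one seller prices by a simple adaptive rule instead.

Collina, Arunachaleswaran and Jagadeesan \cite{caj} turned this into a precise question. In their model, $N$ agents play an equilibrium of a repeated Bertrand game, and one seller \emph{defects} to a no-regret strategy. Their main theorem says that if the defector earned at most the median profit, the price drops to $O(\ln N/N)$. The proof gives $(2\ln N+4)/N$, and they construct an equilibrium that retains $(1+\ln N)/N$.

This theorem relies on consumers who all switch to the cheapest seller, however small the discount. The simulations cited above use logit demand, under which a small discount attracts few consumers. A defector in a large market may then be too small to matter. Smooth demand, noisy choices, and heterogeneous goods and costs are listed as open directions in \cite[Section 5]{caj}.

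We strengthen the theorem so that it covers every defector and every random-utility market, with arbitrary costs, qualities and outside option (Theorem~\ref{thm:upper}). For symmetric markets we also construct equilibria that match the bound (Theorems~\ref{thm:exact} and~\ref{thm:noisy}). The table shows the highest price that an equilibrium can retain when a uniformly random seller defects. It omits terms that vanish as the horizon grows and the price grid becomes fine.

\begin{center}
\begin{tabular}{lll}
\toprule
Consumer tastes & One-shot equilibrium price & Highest price after a defection\\
\midrule
None (Bertrand) & $0$ & exactly $(1+\ln N)/N$\\
Logit, noise $\mu\le 1-1/N$ & $\mu N/(N-1)$ & $(1-o(1))\,(\mu+\frac1N)\bigl(1+\ln\frac{1}{\mu+1/N}\bigr)$\\
Uniform on $[0,1]$ & $1/N$ & $(2+o(1))/\sqrt N$\\
Standard Gaussian & $\Theta(1/\sqrt{\ln N})$ & $\Theta(\ln\ln N/\sqrt{\ln N})$\\
\bottomrule
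\end{tabular}
\end{center}

In the Bertrand market, the order $\ln N/N$ was already tight. There we remove the median-profit assumption and find exactly which vectors of post-defection prices are achievable. In particular, the worst case for the $n$th highest earner is $(1+\ln n)/n$ for every $n$.

With noisy consumers, the order itself changes. A logit market behaves like a Bertrand market with $1/(\mu+1/N)$ sellers, so entry beyond about $1/\mu$ sellers does little to help the defector break collusion. For general log-concave tastes, the answer is an explicit function of the quantiles of the taste distribution. We also bound the price under several defections (Theorem~\ref{thm:multi}).

\subsection{Related work}

Our results connect three lines of research.

\paragraph{Algorithmic collusion.}
High prices have been observed with Q-learning \cite{calvano} and with language models \cite{fish}, and the fragility of such outcomes is examined in \cite{keppo}. Hartline, Long and Zhang \cite{hlz} propose regulating algorithms by auditing their regret. The closest work to ours is \cite{caj}, from which we take the defection model and three ideas. The first is to cap the defector's profit by the equilibrium condition and convert that cap into a price bound. The second is to let a single rival carry out a randomized punishment. The third is to perturb an equal-revenue distribution so that the learner prefers a high price; see also \cite{threats,dss}. A footnote in \cite{caj} remarks that the analysis is tight for the lowest earner. What we add is the treatment of taste noise, in both the upper and the lower bounds, and the exact tradeoff among all sellers.

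\paragraph{No-regret learning in pricing games.}
Nadav and Piliouras \cite{np} study Bertrand markets in which all sellers have no regret. Feldman, Lucier and Nisan \cite{fln} prove, in the language of auctions, the tight price bound $Me^{1-M}$ for $M$ such sellers. The tail inequality~\eqref{eq:tail} below and its integration come from their work and from \cite{threats,caj}. Maiti, Liu, Jamieson and Ratliff \cite{maiti} allow general demand curves and, in duopoly, unequal costs. Their goods are identical, and their price upper bounds need at least two learners. Nisan and Zerah \cite{nz} show that two no-regret learners can sustain arbitrarily high prices under logit demand, whereas two domination-avoiding learners cannot. Our main theorem assumes only one learner and only external regret.

\paragraph{Random-utility markets.}
The demand models and the logit identities that we use are standard \cite{ps,adt,mt}. Gabaix et al.\ \cite{gabaix} determine how one-shot equilibrium markups depend on the taste distribution in large markets. We answer the corresponding question for collusive prices after a defection.

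\section{Model}\label{sec:model}

We keep the repeated game of \cite{caj} and generalize its demand.

\subsection{Repeated pricing game}

There are $N\ge2$ players and $T$ rounds. In each round, player $j$ posts a price $p_j\in\{0,1/K,\dots,1\}$, where $K\ge2$. Prices are measured as markups over the player's own marginal cost. We write $\lfloor\cdot\rfloor_K$ and $\lceil\cdot\rceil_K$ for rounding to the grid.

A \emph{market} is a random vector $v=(v_0,\dots,v_N)$, independent of the prices. For $j\ge1$, the integrable variable $v_j$ is a consumer's value for good $j$ minus its cost. The outside option $v_0$ is either integrable or identically $-\infty$, and $p_0=0$. The consumer chooses an index maximizing $v_j-p_j$, breaking ties uniformly. Player $j$'s payoff is $p_j$ times the probability of being chosen. We single out three cases.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item The \emph{Bertrand market} has $v_0=-\infty$ and $v_1=\dots=v_N=0$. This is the market of \cite{caj}.
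\item A \emph{mixed logit market} with noise $\mu>0$ has $v_j=\bar v_j+\mu\xi_j$ for $0\le j\le N$. The $\xi_j$ are i.i.d.\ standard Gumbel variables, independent of the arbitrary random vector $\bar v$. The \emph{symmetric logit market} has $\bar v_0=-\infty$ and $\bar v_1=\dots=\bar v_N=0$. At $\mu=0$ we identify it with the Bertrand market.
\item A \emph{log-concave market} has $v_0=-\infty$ and $v_1,\dots,v_N$ i.i.d.\ with a log-concave density $f$ and distribution function $F$. Gumbel, Gaussian, uniform and exponential tastes are examples. For $d\in(0,1)$, define $z(d)$ by $\Pr[v_1>z(d)]=d$.
\end{itemize}
We call the Bertrand market and the log-concave markets \emph{symmetric}. In a symmetric market, let $\sigma(s)$ be the market share of a player who prices $s\in\mathbb R$ below a price common to all rivals. The function $\sigma$ is nondecreasing, and $\sigma(0)=1/N$.

\subsection{Strategies, equilibrium, and defections}

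A strategy maps the price distributions used by all players in earlier rounds to a price distribution for the current round. Players draw their prices independently. Let $U_j(\cS)$ be player $j$'s expected payoff per round under a profile $\cS$. The profile is an \emph{$\epsilon$-equilibrium} if no player can raise this payoff by more than $\epsilon$ by changing strategy.

A strategy has \emph{regret} $r(T)\ge0$ if, whatever the rivals do, its total expected payoff is at least that of the best fixed grid price against the same sequence of rival distributions, minus $r(T)$. A \emph{defection} by player $i$ is a switch to such a strategy $S_i^r$. Throughout, $\rho=r(T)/T$. The phrase ``in the limit'' means $K,T\to\infty$ and $\epsilon,\rho\to0$, with the market fixed.

\subsection{Market price and consumer loss}

The \emph{market price} $\Price(\cS)=\sum_jU_j(\cS)$ is the average markup paid per consumer. The \emph{consumer loss} is the surplus that consumers give up relative to pricing at cost:
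\[
\Loss(\cS)=\frac1T\sum_{t=1}^T\E\Bigl[\max_{0\le j\le N}v_j-\max_{0\le j\le N}(v_j-p_{j,t})\Bigr].
\]
It is the market price plus the welfare lost through distorted choices. Thus $\Price\le\Loss\le1$, and $\Price=\Loss$ in the Bertrand market. We prove upper bounds for the loss and lower bounds for the price, so each bound holds for both. We write $\DP(i)$ and $\DL(i)$ for their values at $(S_i^r,\cS^*_{-i})$, where $\cS^*$ is the equilibrium under discussion.

Our bounds use the function
\begin{equation}\label{eq:phi}
\varphi(x)=\inf_{0<a\le1}\Bigl\{a+x\ln\frac1a\Bigr\}=
\begin{cases}x\bigl(1+\ln\frac1x\bigr)&0<x\le1,\\ 1&x\ge1,\end{cases}
\qquad \varphi(0)=0.
\end{equation}
It is concave and nondecreasing, and it is a bijection of $[0,1]$. Also $\varphi(x)/x$ is nonincreasing.

\section{Main Results: Defections in random-utility markets}\label{sec:main}

We first show by example that taste noise changes the rate (Section~\ref{sec:warm}). We then give the upper bound (Section~\ref{sec:upper}), the matching equilibria (Section~\ref{sec:lower}), and a bound for several defectors (Section~\ref{sec:multi}). Full proofs are in the appendices.

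\subsection{Warmup}\label{sec:warm}

The simplest punishment is a \emph{flat threat}, in which all rivals move to a common price $q$. In the Bertrand market this sustains only about $1/N$ \cite[Proposition 3.1]{caj}. With noisy consumers it can sustain much more.

\begin{proposition}[Flat threats]\label{prop:flat}
In a symmetric market, let $q\in[0,1]$ satisfy $p\,\sigma(q-p)\le1/N$ for all $p\in[0,1]$. There is a $(1/T)$-equilibrium with market price $1$ such that every defection by every player $i$ has
\[
\DP(i)\ge q\bigl(1-\sigma(q)\bigr)-\frac1K-\frac1T.
\]
\end{proposition}

For tastes uniform on $[0,1]$, we have $\sigma(s)\le s+1/N$ when $s\ge0$. Take $q=2/\sqrt N-1/N$. A price $p\le q$ earns at most $p(2/\sqrt N-p)\le1/N$, and a price $p>q$ earns at most $\sigma(0)=1/N$. So a price of $(2-o(1))/\sqrt N$ survives any single defection.

\subsection{Upper bound: every defector in every market}\label{sec:upper}

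Let $\Delta_i=\E[\max_{0\le j\le N}v_j-v_i]$. This measures how far good $i$ falls short of the consumer's favorite option when everything is sold at cost. For a log-concave market, define
\[
\Gamma(d)=z\Bigl(\frac1{eN}\Bigr)-z(d),\qquad
Q(c)=\min\Bigl\{1,\ \inf_{1/N\le d<1}\Bigl(\frac cd+\Gamma(d)\Bigr)\Bigr\}.
\]
Roughly, $\Gamma(d)$ is the discount needed to win a share $d$ of the market, and $c/d$ is the price at which that share earns $c$.

\begin{theorem}[Main theorem]\label{thm:upper}
Let $\cS^*$ be an $\epsilon$-equilibrium with $\epsilon>0$, and let any player $i$ defect to any strategy with regret $r(T)$. Put $c_i=U_i(\cS^*)+\epsilon+\rho$. Then:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item in every market, $\DL(i)\le\Delta_i+\varphi(c_i)+1/K$;
\item in every mixed logit market, $\DL(i)\le\Delta_i+\mu\ln c_i+\varphi(\mu+c_i)+1/K$;
\item in every log-concave market, $\DL(i)\le Q(c_i)+\varphi(c_i)+1/K$.
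\end{enumerate}
\end{theorem}

In the symmetric logit market, $\Delta_i=\mu\ln N$. Part (a), which sharpens the argument of \cite{caj}, is therefore vacuous there for large $N$. In part (b), the term $\mu\ln c_i$ cancels $\Delta_i$ when $c_i=1/N$.

\begin{corollary}\label{cor:sym}
Let $B(c)=\varphi(\mu+c)+\mu\ln(Nc)$ in the symmetric logit market with $\mu\ge0$, or let $B(c)=Q(c)+\varphi(c)$ in a log-concave market. Under the assumptions of Theorem~\ref{thm:upper},
\[
\frac1N\sum_{i=1}^N\DL(i)\le B\Bigl(\frac1N+\epsilon+\rho\Bigr)+\frac1K.
\]
If $i$ has the $n$th highest profit under $\cS^*$, then $\DL(i)\le B(1/n+\epsilon+\rho)+1/K$.
\end{corollary}

For logit demand, the limiting bound on the average is $\varphi(\mu+1/N)$, for every $N$ and every $\mu$.

\paragraph{Proof ideas.}
Let $Y$ be the highest price at which the defector would win a random consumer in a random round. Low profit and low regret bound the upper tail of $Y$, as in \cite{fln,caj}. The new step concerns the lower tail. If few consumers would buy from the defector at a price $a$, the shape of the noise forces the average consumer to be \emph{far} from buying. This means that the rivals must be making good offers. The term $H$ in the next lemma measures that gain.

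\begin{lemma}\label{lem:key}
Suppose player $i$ uses a strategy with regret $r(T)$ in an arbitrary profile $\cS$. Let $c>0$ satisfy $c\ge U_i(\cS)+\rho$, and let $a\in(0,1]$. Then
\[
\Loss(\cS)\le\Delta_i+a+c\ln\frac1a-H+\frac1K,
\]
where we may take (a) $H=0$ in every market, (b) $H=\mu\ln(a/c)$ in a mixed logit market, and (c) $H=z(c/a)-\E v_i$ in a log-concave market, provided $a>c$.
\end{lemma}

\subsection{Optimal constructions}\label{sec:lower}

Each equilibrium below works against every defector and every strategy with the given regret. We begin with the market of \cite{caj}.

\begin{theorem}\label{thm:exact}
In the Bertrand market, fix $r(T)$ and $x_1,\dots,x_N\ge0$ with $\sum_ix_i=1$. There is a $(2/T)$-equilibrium $\cS^*$ with market price $1-1/K$ and $|U_i(\cS^*)-x_i|\le1/K+N/T$ for all $i$, such that every defection by every player $i$ has
\[
\DP(i)\ge\varphi(x_i)-2\sqrt{\rho+3/K}.
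\]
\end{theorem}

Here $\Delta_i=0$ and profits sum to at most $1$, so Theorem~\ref{thm:upper}(a) is a converse. In the limit, an equilibrium can guarantee prices of at least $\pi_1,\dots,\pi_N\in[0,1]$ after the respective defections \emph{if and only if}
\[
\sum_{i=1}^N\varphi^{-1}(\pi_i)\le1.
\]
Taking $x$ uniform on $n$ players shows that the worst case for the $n$th highest earner is exactly $(1+\ln n)/n$. The $\lfloor N/2\rfloor$ lowest earners are the players covered by \cite[Theorem 3.3]{caj}. Their worst case is thus $\varphi\bigl(1/(\lceil N/2\rceil+1)\bigr)\sim2\ln N/N$, which closes the gap between the two bounds of that paper.

\begin{theorem}\label{thm:noisy}
There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $L=\ln N$ and $\delta=CL^2(\rho+1/K+1/T)$. Each market below has a $(2/T)$-equilibrium with market price $1$ such that every defection by every player $i$ satisfies the stated bound.
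\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item In the symmetric logit market with $0<\mu\le1$,
\[
\DP(i)\ge\Bigl(1-\frac{C\ln L}{L}\Bigr)\varphi\Bigl(\mu+\frac1N\Bigr)-\delta.
\]
\item In every log-concave market,
\[
\DP(i)\ge\frac{Q(1/N)+\varphi(1/N)}{30}-\delta.
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof ideas.}
We replace the equal-revenue punishment by a Pareto distribution with exponent slightly below $1$. On its support, the market price is an affine function of the defector's revenue (Lemma~\ref{lem:pareto}). A learner cannot lower one without lowering the other, so the regret bound becomes a price bound.

In a noisy market, the flat threat supplies the part of the price that comes from noise, and the Pareto threat supplies the part $\ln N/N$. When $\mu$ is comparable to $1/N$, the leading constant requires both. The rivals have no shared secret randomness, so they use the two threats in different rounds. Most rounds have a flat threat that leaves the defector almost nothing. A small fraction have a Pareto threat that gives the defector nearly all of the profit that the equilibrium condition allows.

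\paragraph{Implications.}
Corollary~\ref{cor:sym} has the right leading constant for logit demand and the right order for every log-concave market. This remains true when the noise depends on $N$. For example, take $N=1000$ and $\mu=0.1$. The corollary and Proposition~\ref{prop:flat}, with $q=\varphi(\mu)+\mu\ln(1-1/N)$, place the limiting worst-case price between $0.321$ and $0.333$. The Bertrand formula gives less than $0.008$.

For uniform tastes, $\Gamma(d)\le d$, so $Q(1/N)\le2/\sqrt N$ and the warmup is asymptotically optimal. For standard Gaussian tastes, the hazard rate is increasing and has order $\sqrt{\ln(1/d)}$ at $z(d)$ for $d\le1/2$. Hence $\Gamma(x/N)=\Omega(\ln(ex)/\sqrt L)$ for $1\le x<N$, with a matching upper bound for $x\le\sqrt N$. Minimizing $1/x+\Gamma(x/N)$ gives $Q(1/N)=\Theta(\ln L/\sqrt L)$.

\subsection{Multiple defections}\label{sec:multi}

With several learners, no equilibrium assumption is needed.

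\begin{theorem}\label{thm:multi}
Let $\cS$ be any profile in which a set $I$ of $M\ge1$ players use strategies with regret $r(T)$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item In every market, $\Loss(\cS)\le M\bigl(e^{1-M}+\max_{i\in I}\Delta_i+(M-1)\rho+1/K\bigr)$.
\item In the symmetric logit market with $0<\mu<1$, suppose $\theta=\ln(1/\mu)/M<1$. For every $\lambda\in(0,1-\theta)$,
\[
\Loss(\cS)\le\frac{\mu\ln\frac{N}{\lambda M}+M\rho+1/K}{1-\theta-\lambda}.
\]
\end{enumerate}
\end{theorem}

Part (a) recovers the Bertrand bound $Me^{1-M}$ of \cite{fln,caj}. In part (b), take $M=N$, $\theta\le1/2$ and $\lambda=1-\sqrt\theta$. The limiting price is then at most $(1+O(\sqrt\theta))\mu$. So once $N\gg\ln(1/\mu)$, no-regret sellers can charge at most $1+o(1)$ times the one-shot equilibrium price, in contrast with the duopoly examples of \cite{nz}.

\section{Extensions}

\subsection{Unequal costs and elastic demand}

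Consider a logit market with arbitrary deterministic $\bar v$, which is the demand model of \cite{calvano}. Let $\alpha_i$ be player $i$'s share when all goods are sold at cost. The log-sum formula gives $\Delta_i=\mu\ln(1/\alpha_i)$, so Theorem~\ref{thm:upper}(b) reads
\[
\DL(i)\le\varphi(\mu+c_i)+\mu\ln(c_i/\alpha_i)+1/K.
\]
A defector with $U_i(\cS^*)\le\alpha_i$ therefore brings the limiting loss down to at most $\varphi(\mu+\alpha_i)$. Without an outside option, such a player always exists.

Identical goods with a downward-sloping demand curve correspond to $v_0=0$ and $v_1=\dots=v_N\ge0$. Then $\Delta_i=0$, so the Bertrand upper bounds hold for the sum of profit and deadweight loss.

\subsection{Weaker assumptions on the agents}

Theorem~\ref{thm:upper} uses the equilibrium condition only to compare $S_i^*$ with $S_i^r$. It therefore holds for the adoption equilibria of \cite[Section 4.1]{caj}, which require only that no defection gain more than $\epsilon$. The upper bounds also allow the rivals to correlate their prices with one another, since Lemma~\ref{lem:key} never uses independence among those prices.

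\section{Discussion}

How far one defector can push prices down depends on consumer tastes as well as on the number of sellers. In a log-concave market, the surviving price is, up to a constant factor, the larger of what a flat threat and a randomized threat can sustain. The rate $\ln N/N$ describes markets in which noise is small enough for the randomized threat to dominate.

\paragraph{Limitations.}
Our matching constructions concern symmetric markets and a single defector. We do not claim tightness for asymmetric markets, or for Theorem~\ref{thm:multi} with noise. The constants in Theorem~\ref{thm:noisy} are not optimized, and $N_0$ is large. As in \cite{caj}, markups are capped, price distributions are observed, and equilibria need not be subgame perfect.

\begin{thebibliography}{99}\small
\bibitem{adt} S. Anderson, A. de Palma, J.-F. Thisse. \emph{Discrete Choice Theory of Product Differentiation}. MIT Press, 1992.
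\bibitem{threats} E. R. Arunachaleswaran, N. Collina, S. Kannan, A. Roth, J. Ziani. Algorithmic collusion without threats. \emph{ITCS}, 2025.
\bibitem{bb} M. Bagnoli, T. Bergstrom. Log-concave probability and its applications. \emph{Economic Theory} 26, 2005.
\bibitem{calvano} E. Calvano, G. Calzolari, V. Denicol\`o, S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review} 110, 2020.
\bibitem{caj} N. Collina, E. R. Arunachaleswaran, M. Jagadeesan. Breaking algorithmic collusion in human-AI ecosystems. arXiv:2511.21935, 2025.
\bibitem{dss} Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. \emph{NeurIPS}, 2019.
\bibitem{fln} M. Feldman, B. Lucier, N. Nisan. Correlated and coarse equilibria of single-item auctions. \emph{WINE}, 2016.
\bibitem{fish} S. Fish, Y. Gonczarowski, R. Shorrer. Algorithmic collusion by large language models. arXiv:2404.00806, 2024.
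\bibitem{gabaix} X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick, C. de Vries. The impact of competition on prices with numerous firms. \emph{Journal of Economic Theory} 165, 2016.
\bibitem{hlz} J. Hartline, S. Long, C. Zhang. Regulation of algorithmic collusion. \emph{Symposium on Computer Science and Law}, 2024.
\bibitem{keppo} J. Keppo, Y. Li, G. Tsoukalas, N. Yuan. On the fragility of AI agent collusion. arXiv:2603.20281, 2026.
\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30, 2007.
\bibitem{maiti} A. Maiti, J. Liu, K. Jamieson, L. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.
\bibitem{mt} D. McFadden, K. Train. Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics} 15, 2000.
\bibitem{np} U. Nadav, G. Piliouras. No regret learning in oligopolies: Cournot vs.\ Bertrand. \emph{SAGT}, 2010.
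\bibitem{nz} N. Nisan, E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.
\bibitem{ps} J. Perloff, S. Salop. Equilibrium with product differentiation. \emph{Review of Economic Studies} 52, 1985.
\end{thebibliography}

\appendix

\section{Preliminaries on Distributions}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item For constants $s_j$ and i.i.d.\ standard Gumbel $\xi_j$, the variable $\max_j(s_j+\mu\xi_j)$ has the law of $\mu\ln\sum_je^{s_j/\mu}+\mu\xi_1$. Moreover, $\Pr[\xi_1-\xi_2>s]=1/(1+e^s)$ \cite{adt}.
\item If a density $f$ is log-concave, then so are $F$ and $\bar F=1-F$ \cite{bb}.
\item If a real variable $V$ has a log-concave density $f$ and standard deviation $\varsigma$, then $\sup f\le1/\varsigma$, and $\Pr[|V-\E V|>s\varsigma]\le e^{1-s}$ for $s>1$ \cite[Lemmas 5.5 and 5.7]{lv}.
\end{enumerate}

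\begin{lemma}[Pareto threats]\label{lem:pareto}
Let $R\in(0,1]$, $\tau\in(0,1/2]$ and $\ell=\ln(1/R)$. There are a random grid price $X$ with $\Pr[X=1]=R$ and a nondecreasing function $g:[0,1]\to[0,R]$ such that, for all $p\in[0,1]$,
\[
p\Pr[X\ge p]\le g(p)
\qquad\text{and}\qquad
\E\min(X,p)\ge\varphi(R)-\tau R\ell^2-\frac1K-\frac{R-g(p)}{\tau}.
\]
\end{lemma}

\begin{proof}
Let $b=R^{1/(1-\tau)}$. Let $X_0\in[b,1]$ have $\Pr[X_0\ge x]=Rx^{\tau-1}$ for $x\in[b,1]$, and put $X=\lfloor X_0\rfloor_K$. Define $g(p)=p\Pr[X_0\ge p]=\min(p,Rp^\tau)$. Every claim except the last inequality is immediate.

For $p\ge b$, the identity $Rb^\tau=b$ gives
\[
\E\min(X_0,p)=b+\int_b^pRx^{\tau-1}\,dx=b+\frac{g(p)-b}{\tau}.
\]
For $p<b$, we have $\E\min(X_0,p)=g(p)\ge b+(g(p)-b)/\tau$. In both cases,
\[
\E\min(X_0,p)\ge b+\frac{R-b}\tau-\frac{R-g(p)}\tau.
\]
Put $\nu=\tau/(1-\tau)\le2\tau$. Then $b=Re^{-\nu\ell}$ and $1/\tau=1+1/\nu$, so
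\[
b+\frac{R-b}{\tau}=R+R\,\frac{1-e^{-\nu\ell}}{\nu}\ge R+R\ell-\frac{\nu R\ell^2}{2}\ge\varphi(R)-\tau R\ell^2.
\]
Replacing $X_0$ by $X$ costs at most $1/K$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:flat}}

\begin{proof}
All players post $1$ until someone departs from this rule, and they post $\lfloor q\rfloor_K$ afterwards. Following the rule earns $1/N$ per round. Since $\sigma$ is nondecreasing, a deviator earns at most $1/N$ in each punishment round. The total gain from deviating is therefore at most $1$.

Before the first deviation, the market price is $1$. In each punishment round, the deviator's share is at most $\sigma(q)$, and all other consumers pay at least $q-1/K$. Discarding the round of the first deviation costs at most $1/T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Draw a uniformly random round $t$, the prices in that round, and a consumer $v$. Define
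\[
Y=v_i-\max_{j\ne i}(v_j-p_{j,t})-\frac1K,
\]
where the maximum includes $j=0$.

\paragraph{Step 1: The upper tail.}
Let $y\in(0,1]$. If $Y>y$, the consumer strictly prefers good $i$ at the grid price $\lceil y\rceil_K$ to every other option. Posting that price in every round would earn at least $y\Pr[Y>y]$ on average. By the regret bound,
\begin{equation}\label{eq:tail}
\Pr[Y>y]\le c/y\qquad(0<y\le1).
\end{equation}

\paragraph{Step 2: Consumer surplus.}
Since $p_{i,t}\le1$, the consumer's surplus is at least
\[
\max\{v_i-1,\ v_i-Y-1/K\}\ge v_i-\min(Y,1)-1/K.
\]
Hence $\Loss(\cS)\le\Delta_i+\E\min(Y,1)+1/K$. Also
\[
\min(Y,1)=a-(a-Y)^++\int_a^1\mathbf 1[Y>y]\,dy.
\]
By~\eqref{eq:tail}, the integral has expectation at most $c\ln(1/a)$. It remains to show that $\E(a-Y)^+\ge H$. This is trivial in case (a).

\paragraph{Step 3: Logit noise.}
Condition on $t$, on the rivals' prices and on $\bar v$. By (F1), there is a number $x$ such that the conditional tail of $Y$ is $s(y)=1/(1+e^{(y-x)/\mu})$. The conditional expectation of $(a-Y)^+$ is
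\[
\int_{-\infty}^a(1-s(y))\,dy=\mu\ln\bigl(1+e^{(a-x)/\mu}\bigr)=\mu\ln\frac1{s(a)}.
\]
By~\eqref{eq:tail}, $\E s(a)\le c/a$. Jensen's inequality gives $\E(a-Y)^+\ge\mu\ln(a/c)$, which proves (b).

\paragraph{Step 4: Log-concave noise.}
Write $a-Y=Z-v_i$, where $Z$ is independent of $v_i$, and let $z_0=z(c/a)$. By~\eqref{eq:tail}, $\E F(Z)\ge1-c/a=F(z_0)$. Define
\[
J(y)=\E(y-v_i)^+=\int_{-\infty}^yF(s)\,ds,\qquad\gamma=\frac{F(z_0)}{f(z_0)}.
\]
The point $z_0$ is interior to the support, so $0<\gamma<\infty$. By (F2), $f/F$ is nonincreasing where $F>0$. Thus, almost everywhere, $F-\gamma f$ is nonpositive to the left of $z_0$ and nonnegative to its right. Integrating from $z_0$ to any real $y$ gives
\[
J(y)\ge J(z_0)+\gamma\bigl(F(y)-F(z_0)\bigr).
\]
Therefore $\E(a-Y)^+=\E J(Z)\ge J(z_0)\ge z_0-\E v_i$, which proves (c).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sym}}

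\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The equilibrium condition gives $U_i(S_i^r,\cS^*_{-i})+\rho\le c_i$, so Lemma~\ref{lem:key} applies with $c=c_i$. Part (a) follows by minimizing over $a$ and using~\eqref{eq:phi}. Part (b) follows in the same way, because
\[
a+c\ln\frac1a-\mu\ln\frac ac=\mu\ln c+a+(\mu+c)\ln\frac1a.
\]

For (c), we first recall a standard bound on the expected maximum. The map $s\mapsto z(e^{-s})$ is the inverse of $-\ln\bar F$ on the interior of the support. By (F2), it is increasing and concave. It sends a standard exponential variable to one with law $F$. The maximum of $N$ independent standard exponentials has mean $\sum_{k\le N}1/k\le1+\ln N$. Jensen's inequality now gives
\[
\Delta_i+\E v_i=\E\max_jv_j\le z\bigl(1/(eN)\bigr).
\]

Fix $d\in[1/N,1)$. If $c<d$, apply Lemma~\ref{lem:key}(c) with $a=c/d$ to get
\[
\DL(i)\le\Gamma(d)+\frac cd+c\ln\frac dc+\frac1K\le\Gamma(d)+\frac cd+\varphi(c)+\frac1K.
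\]
If $c\ge d$, the last expression is at least $1$, so it still bounds the loss. Take the infimum over $d$ and use $\DL(i)\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
In the symmetric logit market, (F1) gives $\Delta_i=\mu\ln N$. So in each case, Theorem~\ref{thm:upper} says that $\DL(i)\le B(c_i)+1/K$. The function $B$ is concave and nondecreasing. Equilibrium profits are nonnegative and sum to at most $1$. The first claim follows from Jensen's inequality. The second holds because the $n$th highest profit is at most $1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

This proof and the next use the same accounting. Fix a defector, a benchmark grid price $p^\circ$ and $\tau\in(0,1]$. In round $t$, let $\pi_t$ be the expected market price, $y_t$ the defector's expected payoff, and $y_t^\circ$ the expected payoff of $p^\circ$. Define $A_t=\pi_t-(y_t-y_t^\circ)/\tau$. The regret bound gives
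\begin{equation}\label{eq:account}
\DP(i)\ge\frac1T\sum_{t=1}^TA_t-\frac\rho\tau.
\end{equation}
In every round, $\pi_t\ge y_t\ge1-(1-y_t)/\tau$, and therefore
\begin{equation}\label{eq:early}
A_t\ge1-\frac{1-y_t^\circ}{\tau}.
\end{equation}
We specify punishments only for unilateral deviations. Play at other histories is arbitrary.

\begin{proof}
\textbf{The schedule.}
We first assign each round to one player so that, for every $n\le T$, player $i$ has at least $\lfloor x_in\rfloor$ of the last $n$ rounds. This is the usual earliest-deadline rule. For each integer $1\le k\le x_iT$, give player $i$ a token with deadline $\lceil k/x_i\rceil$. Exactly $\sum_i\lfloor x_in\rfloor\le n$ tokens have deadline at most $n$. So when the tokens are sorted by deadline, the $s$th token has deadline at least $s$. Assign the $s$th round from the end to its owner, and assign leftover rounds arbitrarily.

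\paragraph{The equilibrium.}
In each round, the assigned player posts $1-1/K$ and the others post $1$. Player $i$ has between $x_iT-1$ and $x_iT+N$ rounds, which gives the claimed profits.

Let $\tau=\sqrt{\rho+3/K}$. Suppose player $i$ deviates, and put $R=(1-1/K)x_i$. In every later round, one designated rival draws the price $X$ of Lemma~\ref{lem:pareto}, and the other rivals post $1$. If $x_i=0$ or $\tau>1/2$, the designated rival posts $0$ instead; the claimed price bound is then trivial.

A punished player earns at most $R$ per round. If $n$ rounds remain after the first deviation, the deviator earns at most $1+Rn$ from the deviation onward. Following the schedule earns at least $Rn-1$ over those rounds. So the profile is a $(2/T)$-equilibrium.

\paragraph{The price after a defection.}
Take $p^\circ=1-2/K$. In a punishment round where the defector draws $p$, we have
\[
\pi_t=\E\min(X,p),\qquad y_t\le\E g(p),\qquad y_t^\circ\ge p^\circ\Pr[X=1]\ge R-2/K.
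\]
Since $R\ln^2(1/R)\le1$, Lemma~\ref{lem:pareto} gives
\[
A_t\ge\varphi(R)-\tau-\frac1K-\frac{2}{K\tau}.
\]
In every other round, all rivals post at least $1-1/K$. Then $y_t^\circ=1-2/K$, and~\eqref{eq:early} gives the same bound.

By concavity, $\varphi(R)\ge\varphi(x_i)-1/K$. Using~\eqref{eq:account} and $2/K\le1/(K\tau)$, we obtain
\[
\DP(i)\ge\varphi(x_i)-\tau-\frac{\rho+3/K}{\tau}=\varphi(x_i)-2\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noisy}}

In this subsection, $L=\ln N$, the number $N$ exceeds a sufficiently large absolute constant, and all implied constants are absolute. We first combine the two threats.

\begin{lemma}[Alternating threats]\label{lem:alt}
Let $w=L^4/N$. Suppose that a symmetric market and a number $q\in[0,1/2]$ satisfy
\begin{enumerate}[label=(\roman*),nosep]
\item $\Pr[\max_{j\ge1}v_j-\min_{j\ge1}v_j>w]\le N^{-2}$, and
\item $p\,\sigma(q-p)\le1/(NL^2)$ for all $p\in[0,1]$.
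\end{enumerate}
Then there is a $(2/T)$-equilibrium with market price $1$ such that every defection by every player $i$ has
\[
\DP(i)\ge q\Bigl(1-\sigma(q)-\frac1L\Bigr)+\frac{L-O(\ln L)}{N}-O(L^2)\Bigl(\rho+\frac1K+\frac1T\Bigr).
\]
\end{lemma}

\begin{proof}
Set
\[
\tau=L^{-2},\qquad m=\lceil L^6\rceil,\qquad\kappa=w+N^{-2},\qquad R=\frac{m(1-L^{-2})}{N}-\kappa.
\]
Since $\kappa\le2L^4/N$, we have $(1-3L^{-2})/N\le R/m\le1/N$. For large $N$, this gives $1/N\le R\le m/N\le1$. Hence $\ell=\ln(1/R)$ lies in $[L-\ln m,\,L]$. Let $X$ and $g$ be as in Lemma~\ref{lem:pareto}.

\paragraph{The equilibrium.}
All players post $1$ until someone deviates. After that, a round whose index is divisible by $m$ is a \emph{Pareto round}: one designated rival draws $X$, and the other rivals post $1$. Every other punishment round is a \emph{flat round}, in which all rivals post $\lfloor q\rfloor_K$.

Consider a deviator who posts $p$ in a Pareto round. Outside the event in (i), the deviator can sell only if $X\ge p-w$. The payoff is therefore at most
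\begin{equation}\label{eq:noisypay}
p\Pr[X\ge p-w]+N^{-2}\le g\bigl((p-w)^+\bigr)+\kappa\le g(p)+\kappa\le R+\kappa.
\end{equation}
By (ii), the payoff in a flat round is at most $1/(NL^2)$. Any $n$ consecutive punishment rounds thus pay at most
\[
\Bigl(\frac nm+1\Bigr)(R+\kappa)+\frac{n}{NL^2}\le\frac nN+1.
\]
The round of the first deviation adds at most $1$, so the profile is a $(2/T)$-equilibrium.

\paragraph{The price after a defection.}
Take $p^\circ=\lfloor1-2w\rfloor_K$. By (i), this price earns at least $1-2\kappa-1/K$ when all rivals post $1$. There are three kinds of rounds.

In a Pareto round, every consumer pays at least the lowest posted price, so $\pi_t\ge\E\min(X,p)$. By~\eqref{eq:noisypay}, $y_t\le\E g(p)+\kappa$. Since $\Pr[X=1]=R$, we also have $y_t^\circ\ge R-2\kappa-1/K$. Lemma~\ref{lem:pareto} and $\tau\ell^2\le1$ give
\[
A_t\ge A:=R\ell-L^2(3\kappa+2/K).
\]

In a flat round, $\pi_t\ge q(1-\sigma(q))-1/K$ and $y_t-y_t^\circ\le1/(NL^2)$. Hence
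\[
A_t\ge A':=q\bigl(1-\sigma(q)\bigr)-1/N-L^2/K.
\]

In the remaining rounds, all rivals post $1$, so~\eqref{eq:early} gives $A_t\ge1-L^2(2\kappa+1/K)$. This is at least $\max(A,A')$, because $R\ell\le1$, $q\le1/2$ and $2\kappa L^2\le1/2$.

Thus $A_t\ge A$ whenever $m$ divides $t$, and $A_t\ge A'$ otherwise. The fraction of indices divisible by $m$ lies in $[1/m-1/T,\,1/m]$. Moreover,
\[
\frac{R\ell}{m}\ge\frac{(1-3L^{-2})(L-\ln m)}{N}=\frac{L-O(\ln L)}{N},\qquad\frac{3\kappa L^2}{m}\le\frac6N,\qquad\frac1m\le\frac1L.
\]
Substituting these bounds into~\eqref{eq:account} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}(a)]
Here $\sigma(s)=1/(1+(N-1)e^{-s/\mu})\le e^{s/\mu}/(N-1)$. For $\beta>0$ and $q=\mu\ln((N-1)\beta)$, it follows that
\begin{equation}\label{eq:logitflat}
\sigma(q)\le\beta,\qquad p\,\sigma(q-p)\le\beta pe^{-p/\mu}\le\beta\mu/e\quad(p\ge0).
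\end{equation}

\emph{Case 1: $\mu\ge L/N$.} Take $\beta=e/(N\mu)\le e/L$. Then $q=\varphi(\mu)+\mu\ln(1-1/N)$, which lies in $[(1-2/N)\varphi(\mu),\,1]$. By~\eqref{eq:logitflat}, Proposition~\ref{prop:flat} applies. It gives a price of at least $(1-O(1/L))\varphi(\mu)-1/K-1/T$. Since $\varphi(x)/x$ is nonincreasing, $\varphi(\mu+1/N)\le(1+1/L)\varphi(\mu)$, and the claim follows.

\emph{Case 2: $\mu<L/N$.} Take $\beta=L^{-3}$. Then $q=\mu(L-O(\ln L))$, and $q\in[0,1/2]$ for large $N$. Condition (ii) of Lemma~\ref{lem:alt} follows from~\eqref{eq:logitflat}. By (F1) and a union bound over pairs, the probability in (i) is at most $N^2e^{-w/\mu}\le N^2e^{-L^3}\le N^{-2}$. The lemma gives a price of at least
\[
(\mu+1/N)\bigl(L-O(\ln L)\bigr)-\delta.
\]
The claim follows because $\varphi(\mu+1/N)\le(\mu+1/N)(1+L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}(b)]
Write $Q=Q(1/N)$ and $z_*=z(1/(eN))$. We may assume $L\ge10$. Note that $\varphi(1/N)\le2L/N$.

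\emph{Case 1: $Q\ge L/N$.} Put $q=Q/5$ and $d=1/(4Nq)$, so that $1/N\le d\le1/8$. The definition of $Q$ gives $5q\le4q+\Gamma(d)$. Hence $z_*-q\ge z(d)$, and so $\bar F(z_*-q)\le d$.

By (F2), the ratio $\bar F(y-q)/\bar F(y)$ is nondecreasing in $y$ wherever $\bar F(y)>0$. For $y\le z_*$, this gives $\bar F(y-q)\le eNd\,\bar F(y)$. For $y\ge z_*$, we have $\bar F(y-q)\le d$. Let $V$ be the largest value among the $N-1$ rival goods, so that $\E\bar F(V)=1/N$. Then
\[
\sigma(q)=\E\bar F(V-q)\le d+eNd\,\E\bar F(V)\le4d=\frac1{Nq}\le\frac12.
\]
Against rivals at $q$, a price $p\le q$ earns at most $q\sigma(q)\le1/N$. A price $p\in(q,1]$ earns at most $\sigma(0)=1/N$. Proposition~\ref{prop:flat} gives a price of at least $Q/10-1/K-1/T$. This suffices, since $Q+\varphi(1/N)\le3Q$.

\emph{Case 2: $Q<L/N$.} Some $d$ satisfies $1/(Nd)+\Gamma(d)<L/N$. Thus $d>1/L$ and $\Gamma(d)<L/N$. The interval $[z(d),z_*]$ has length less than $L/N$ and probability $d-1/(eN)\ge1/(2L)$. Hence $\sup f\ge N/(2L^2)$, and (F3) bounds the standard deviation by $2L^2/N$.

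By the tail bound in (F3), the probability that some $v_j$ differs from its mean by more than $w/2$ is at most $Ne^{1-L^2/4}\le N^{-2}$. This gives condition (i) of Lemma~\ref{lem:alt}. Condition (ii) holds with $q=0$, because $p\,\sigma(-p)$ is at most $w/N$ for $p\le w$ and at most $N^{-2}$ for $p>w$. For large $N$, the lemma gives a price of at least $L/(2N)-\delta$. This suffices, since $Q+\varphi(1/N)\le3L/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
Let $D=\Loss(\cS)$. We may assume $D>0$. Total profit is at most $D$, so some $i\in I$ earns at most $D/M$. Apply Lemma~\ref{lem:key} to this player with $c=D/M+\rho$.

For (a), take $a=e^{1-M}$ and $H=0$. This gives
\[
D\le\Delta_i+e^{1-M}+(M-1)(D/M+\rho)+1/K,
\]
which rearranges to the claim.

For (b), take $a=\mu$ and $H=\mu\ln(\mu/c)$, and recall that $\Delta_i=\mu\ln N$. In terms of $x=Mc/\mu=(D+M\rho)/\mu$, the lemma says that
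\[
x\le1+\ln\frac NM+\ln x+\theta x+\frac{M\rho+1/K}{\mu}.
\]
Substitute $\ln x\le\lambda x-1-\ln\lambda$, solve for $x$, and use $D\le\mu x$.
\end{proof}

\end{document}
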